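\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Smoothness thresholds for stochastic gradient-free descents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much smoothness is needed by the stochastic gradient-free descent of Luo and Xu, whose stepsize $\alpha_k=\beta/(k+\sigma)$ is also its finite-difference radius. The objectives are $l$-strongly convex on $\R^d$, with $d\geqslant2$ and $\beta l>4$, and their gradients are $\nu$-H\"older at short distances. The directions are centered, with identity covariance and six moments. For rotation-invariant directions, the mean squared error is $\mathcal{O}(1/k)$ for every $\nu>0$ under the usual variance bound. For every other distribution this rate is guaranteed if and only if $\nu\geqslant1/2$, both without momentum and with polynomial momentum of exponent $p\geqslant4$. The counterexamples use exact function values, and noise lowers the threshold. For the method without momentum, with bounded directions and additive nondegenerate Gaussian gradient noise, the critical exponent is $1/3$ if the directions have a nonzero third moment. It is $1/5$ if their third moments vanish and their fourth moments are not rotation invariant, as for the uniform distribution on a cube. The behavior exactly at $1/3$ and $1/5$ is left open.
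\end{abstract}

\section{Introduction}
\label{s1}

This paper concerns the limits of the stochastic gradient-free descent (SGFD) of Luo and Xu \cite{LX} for the problem
\begin{equation}
 x_*=\arg\min_{x\in\R^d}F(x),\qquad F(x)=\E_\xi[f(x,\xi)],
\end{equation}
when only values of $f$ are available. At step $k$ the method draws a sample $\xi_k$ and a direction $\zeta_k$, and sets
\begin{equation}\label{eq:g}
 x_{k+1}=x_k-\alpha_kg_k,\qquad
 g_k=\frac{f(x_k+\alpha_k\zeta_k,\xi_k)-f(x_k,\xi_k)}{\alpha_k}\,\zeta_k .
\end{equation}
Two features of this scheme matter here. The stepsize doubles as the finite-difference radius, and only the mean and covariance of $\zeta_k$ are prescribed. In particular, \cite{LX} offers the Gaussian distribution and the uniform distribution on a cube as alternatives, and proves the same rate $\mathcal{O}(1/k)$ for both on strongly convex objectives with Lipschitz gradients. It also states a rate $\mathcal{O}(1/k^2)$ for a variant with momentum, under an extra hypothesis on the iterates which we do not use. For general noisy problems the order $1/k$ cannot be improved; see \cite{PCGB} for two-point feedback. We therefore ask how far the smoothness assumption can be weakened, and whether the distribution of the directions then matters.

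For Lipschitz gradients, general isotropic directions are treated by Duchi, Jordan, Wainwright and Wibisono \cite{DJWW} and by Ma and Huang \cite{MH}. For less regular objectives, the analyses in \cite{FKM,DJWW,NS,Shamir} use Gaussian, spherical or ball-shaped perturbations, and Shibaev, Dvurechensky and Gasnikov \cite{SDG} treat H\"older gradients by Gaussian smoothing. Random sign directions go back to Spall \cite{Spall} and were studied for nondifferentiable objectives in \cite{HFM}. It is classical that coordinate directions can stall at a kink \cite{Warga}. Momentum with memory of the length used in \cite{LX} is analyzed by Gadat, Panloup and Saadane \cite{GPS} for unbiased gradients, with rates that assume a Lipschitz Hessian. To our knowledge, earlier work does not show that rotation invariance is necessary for any rate on differentiable objectives, nor does it identify the smoothness required without it.

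In this work we answer these questions for SGFD with $\alpha_k=\beta/(k+\sigma)$ on strongly convex objectives with $\nu$-H\"older gradients. Under the assumptions of Section~\ref{s2} we prove $\E\|x_k-x_*\|^2=\mathcal{O}(k^{-s})$ with the following exponents $s$.
\begin{center}
\begin{tabular}{lcc}
\hline
distribution of the directions & general noise & Gaussian noise\\
\hline
rotation invariant & $1$ & $1$\\
some third moment nonzero & $\min\{1,2\nu\}$ & $\min\{1,\frac{4\nu}{1+\nu}\}$\\[2pt]
third moments zero, fourth not invariant & $\min\{1,2\nu\}$ & $\min\{1,\frac{6\nu}{1+\nu}\}$\\[2pt]
any other & $\min\{1,2\nu\}$ & at least $\min\{1,\frac{6\nu}{1+\nu}\}$\\[2pt]
\hline
\end{tabular}
\end{center}
General noise includes the absence of noise, and that column also covers momentum with exponent $p\geqslant4$. The three nonconstant entries of the last column concern bounded directions and no momentum, and they hold up to an arbitrarily small loss in the second argument of the minimum. Apart from the entry marked ``at least,'' we show by examples that every exponent below $1$ is sharp.

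The distinction is also visible for Lipschitz gradients. With exact function values and a large condition number, the worst-case objective gap, averaged over $[k,2k)$, has order exactly $1/k^2$ with or without momentum. Its constant is larger by the order of the condition number for every distribution that is not rotation invariant.

The lower bounds come from a valley with unequal walls. Unless the directions are rotation invariant, probing the walls produces a mean force along the valley, which holds the iterates away from the minimizer. Noise spreads the iterates across the valley and cancels much of this force. Thus, for cube directions and $1/5<\nu<1/2$, there is an objective on which the error of SGFD has order $k^{-2\nu}$ with exact values, but is $\mathcal{O}(1/k)$ once Gaussian noise is added. All our lower bounds concern the schemes of \cite{LX}. They are not oracle lower bounds, since a method that chooses its radius separately can make the bias negligible.

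Section~\ref{s2} gives the assumptions and a lemma that handles both methods. Section~\ref{s3} treats general noise and proves the threshold $1/2$. Section~\ref{s4} treats Gaussian noise and proves the thresholds $1/3$ and $1/5$. Section~\ref{s5} concludes.

\section{Assumptions and analysis framework}
\label{s2}

\subsection{Assumptions of objectives}

Throughout, $d\geqslant2$, $0<\nu\leqslant1$ and $0<l<L$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}[H\"older gradients]\label{as:F}
The function $F$ is differentiable and $l$-strongly convex, and
\[
 \|\nabla F(x')-\nabla F(x)\|\leqslant L\max\{\|x'-x\|^\nu,\|x'-x\|\}
 \quad\text{for all }x,x'\in\R^d.
\]
\end{assumption}

The linear term is needed at long distances because of strong convexity. For $\nu=1$ this is the class of \cite{LX}. We translate so that $x_*=0$ and $F(x_*)=0$. Integration gives
\begin{equation}\label{eq:taylor}
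 0\leqslant F(x+z)-F(x)-\nabla F(x)^\T z\leqslant L\max\{\|z\|^{1+\nu},\|z\|^2\}.
\end{equation}

\subsection{Methods}

We write both methods of \cite{LX} as
\begin{equation}\label{eq:method}
 m_k=(1-\omega_k)m_{k-1}+\omega_kg_k,\qquad x_{k+1}=x_k-\alpha_km_k,\qquad
 \alpha_k=\frac{\beta}{k+\sigma},
\end{equation}
with $g_k$ from \eqref{eq:g}. The \emph{plain method} has $\omega_k=1$. The \emph{momentum method} has $\omega_k=k^p/\sum_{j\leqslant k}j^p$, so that $m_k$ averages the $g_j$ with weights $j^p$. We always take $\beta l>4$ and $p\geqslant4$. The shift $\sigma\geqslant0$ and the deterministic point $x_1$ are arbitrary. All $\xi_k$ and $\zeta_k$ are independent, and $\E_k$ denotes expectation given the draws before step $k$.

\begin{assumption}[Directions]\label{as:dir}
The $\zeta_k$ are copies of a vector $\zeta$ with $\E\zeta=0$, $\E\zeta\zeta^\T=I$ and $\E\|\zeta\|^6<\infty$.
\end{assumption}

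These ranges are somewhat narrower than those of \cite{LX}, which asks for four moments, allows all $p>0$, and allows $\beta l>1$ for the plain method. In Sections~\ref{s2} and~\ref{s3}, positive constants $c,C$ depend only on $\nu$, $\beta l$, $p$ and the distribution of $\zeta$. The symbols $\mathcal{O}$ and $o$ may depend on all fixed data.

The conditional mean of $g_k$ is $G_{\alpha_k}(x_k)$, where
\begin{equation}\label{eq:bias}
 G_\alpha(x)=\alpha^{-1}\E[F(x+\alpha\zeta)\zeta],\qquad
 \|G_\alpha(x)-\nabla F(x)\|\leqslant CL\alpha^\nu\quad(\alpha\leqslant1).
\end{equation}
The inequality follows from \eqref{eq:taylor}.

\begin{assumption}[Variance]\label{as:var}
There are $M,M_V\geqslant0$ such that, for all $k$,
\[
 \E_k\|g_k\|^2\leqslant M+M_V\big(\|\nabla F(x_k)\|^2+\alpha_k^{2\nu}\big).
\]
\end{assumption}

By \eqref{eq:bias}, this follows from the variance assumption of \cite{LX}. By \eqref{eq:taylor}, it holds with $M=0$ for \emph{exact values}, that is, when $f(\cdot,\xi)=F$.

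We write $\Delta_k=\E F(x_k)$ for the objective gap. For a nonnegative sequence $(e_k)$, put
\[
 \overline e_k=\frac1k\sum_{j=k}^{2k-1}e_j,\qquad
 [e_k]_s=\limsup_{k\to\infty}\frac{\overline e_k}{\alpha_k^s}.
\]

\subsection{Tracking framework}

The next lemma gives our upper bounds. Applied to the distance from a moving target, it also gives the lower bounds of Section~\ref{s3}. Its momentum part uses a lagged function value, as in \cite{GFJ}.

\begin{lemma}\label{lem:track}
Let $x_k,m_k,g_k$ be square integrable vectors of any dimension which satisfy \eqref{eq:method} for large $k$, with $x_k$ and $m_{k-1}$ determined before step $k$. Suppose that, for large $k$,
\[
 \E_kg_k=\nabla\phi_k(x_k)+b_k,\qquad
 \E\|g_k\|^2\leqslant Q_k+o(k)\,\E\|x_k\|^2 .
\]
Here $Q_k\geqslant0$, and $\phi_k$ is a deterministic, differentiable, $l$-strongly convex function of at most quadratic growth such that, for some $\theta_k\in[1-1/k,1]$ and all $x$,
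\[
 \phi_k(x)\geqslant\tfrac l2\|x\|^2,\qquad
 \phi_k(\theta_kx)\leqslant\theta_k\phi_{k-1}(x).
\]
Put $e_k=\phi_k(0)+\E\|b_k\|^2/l+Q_k/(lk)$. Then, for $0\leqslant s\leqslant2$,
\[
 \limsup_{k\to\infty}\frac{l\,\E\|x_k\|^2}{\alpha_k^s}+[\E\phi_k(x_k)]_s\leqslant C[e_k]_s .
\]
For the momentum method, also $\limsup_k\E\phi_k(x_k)/\alpha_k^s\leqslant C[e_k]_s$. For the plain method, the term $\E\|b_k\|^2/l$ in $e_k$ may be replaced by any $e_k'\geqslant0$ with $|\E b_k^\T x_k|\leqslant\frac l8\E\|x_k\|^2+e_k'$.
\end{lemma}

\begin{proof}
Dividing $g_k,m_k,b_k,\phi_k$ by $l$ and multiplying $\alpha_k$ by $l$, we may assume $l=1$ and $\beta>4$. Let $k$ be large. Strong convexity gives
\begin{equation}\label{eq:sc}
 \nabla\phi_k(x)^\T x\geqslant\phi_k(x)-\phi_k(0)+\tfrac12\|x\|^2 .
\end{equation}

For the plain method, expand $\|x_k-\alpha_kg_k\|^2$ and use \eqref{eq:sc} together with $|b_k^\T x_k|\leqslant\frac18\|x_k\|^2+2\|b_k\|^2$, or the hypothesis on $e_k'$. The coefficient of $\E\|x_k\|^2$ is $1-\frac34\alpha_k+o(1/k)$. Hence $V_k=\E\|x_k\|^2$ and $f_k=\E\phi_k(x_k)$ satisfy
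\begin{equation}\label{eq:rec}
 V_{k+1}\leqslant\Big(1-\frac{9}{4k}\Big)V_k+\frac{Ce_k-f_k}{k}.
\end{equation}

For the momentum method, put $\varrho=p-\frac32\geqslant\frac52$, $a=\beta/\varrho$ and $z_k=x_k-am_{k-1}$, and define
\[
 1-\tau_k=(1+\alpha_k/a)(1-\omega_k),\qquad
 \eta_k=(a+\alpha_k)\omega_k,\qquad
 \lambda_k=(1-\tau_k)a/\alpha_{k-1}.
\]
Then $z_{k+1}=\bar z_k-\eta_kg_k$, where
\[
 \bar z_k=(1-\tau_k)z_k+\tau_kx_k=x_k+\lambda_k(x_k-x_{k-1}).
\]
We have $\omega_k=(p+1)/k+\mathcal{O}(k^{-2})$, and therefore
$\omega_k/\omega_{k-1}=(\frac{k}{k-1})^p(1-\omega_k)=1-1/k+\mathcal{O}(k^{-2})$. It follows that
\begin{equation}\label{eq:coef}
 \tau_k=\frac5{2k}+\mathcal{O}(k^{-2}),\quad
 k\eta_k\to\frac{\beta(\varrho+\frac52)}{\varrho},\quad
 \frac{\lambda_k}k\to\frac1\varrho,\quad
 \frac{\eta_k\lambda_k}{\eta_{k-1}\lambda_{k-1}}=1+\mathcal{O}(k^{-2}).
\end{equation}
Write $\bar z_k=\pi_kx_k+(\lambda_k/\theta_k)(x_k-\theta_kx_{k-1})$, where $\pi_k=1+\lambda_k-\lambda_k/\theta_k$ lies in $[1-1/\varrho-o(1),1]$. Convexity and \eqref{eq:sc} give
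\[
 \nabla\phi_k(x_k)^\T\bar z_k\geqslant
 (1+\lambda_k)\phi_k(x_k)-\lambda_k\phi_{k-1}(x_{k-1})+\tfrac{\pi_k}2\|x_k\|^2-\phi_k(0).
\]
Also $2\eta_k|b_k^\T\bar z_k|\leqslant\|\bar z_k\|^2/(8k)+C\|b_k\|^2/k$ and $\|\bar z_k\|^2\leqslant(1-\tau_k)\|z_k\|^2+\tau_k\|x_k\|^2$. Thus the quantity $V_{k+1}=\E\|z_{k+1}\|^2+2\eta_k(1+\lambda_k)\E\phi_k(x_k)$ satisfies
\begin{align*}
 V_{k+1}\leqslant{}&\Big(1+\frac1{8k}\Big)(1-\tau_k)\E\|z_k\|^2+2\eta_k\lambda_k\E\phi_{k-1}(x_{k-1})\\
 &+\big(\tau_k-\eta_k\pi_k+o(1/k)\big)\E\|x_k\|^2+Ce_k/k .
\end{align*}
The third coefficient is negative, since $(\varrho+\frac52)(\varrho-1)\geqslant\varrho^2$ and $\beta>4$. By \eqref{eq:coef}, the first two terms are the two terms of $V_k$ multiplied by $1-(\frac{19}8+o(1))/k$ and $1-(\varrho+o(1))/k$. So \eqref{eq:rec} holds with $f_k=0$. Moreover, $\frac12\E\|x_k\|^2\leqslant\E\phi_k(x_k)\leqslant CV_{k+1}$.

In either case, multiply \eqref{eq:rec} by $(k+1)^{9/4}$ and sum from a large index $k_0$. This gives
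\[
 k^{9/4}V_{k+1}+\sum_{j=k_0}^kj^{5/4}f_j
 \leqslant\mathcal{O}(1)+C\sum_{j=k_0}^kj^{5/4}e_j
 \leqslant\big(C[e_k]_s+o(1)\big)k^{9/4}\alpha_k^s ,
\]
where the last sum is split into dyadic blocks and $s<9/4$ is used. All assertions follow.
\end{proof}

\begin{lemma}\label{lem:target}
For $0<s\leqslant1$, the sequence $\hat x_k=\alpha_k^s$ satisfies \eqref{eq:method} for $k\geqslant2$ with deterministic inputs $\hat g_k=(c_s+o(1))\alpha_k^s$, where $0<c_s<l/4$.
\end{lemma}

\begin{proof}
Take $\hat m_k=(\alpha_k^s-\alpha_{k+1}^s)/\alpha_k$ and $\hat g_k=\hat m_{k-1}+(\hat m_k-\hat m_{k-1})/\omega_k$. Then $\hat m_k\sim(s/\beta)\alpha_k^s$ and $\hat m_k/\hat m_{k-1}=1-s/k+\mathcal{O}(k^{-2})$. Hence $c_s=s/\beta$ for the plain method, and $c_s=\frac s\beta(1-\frac s{p+1})$ for the momentum method.
\end{proof}

\section{Gradient-free descent under general noise}
\label{s3}

\subsection{Distribution of random directions}

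We call $\zeta$ \emph{rotation invariant} if its distribution is preserved by all orthogonal maps. In this case the mean step is a gradient, by a standard argument \cite{FKM,NS}.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:F} and~\ref{as:dir}, let $\zeta$ be rotation invariant. Then $G_\alpha=\nabla F_\alpha$, where $F_\alpha$ is $l$-strongly convex and nondecreasing in $\alpha$, and $0\leqslant F_\alpha-F\leqslant CL\alpha^{1+\nu}$ for $\alpha\leqslant1$.
\end{lemma}

\begin{proof}
Let $e$ and $U$ be uniform on the unit sphere and the unit ball. The divergence theorem gives $\E[F(x+re)e]=(r/d)\nabla\E F(x+rU)$. Conditioning on $\|\zeta\|$, we obtain $G_\alpha=\nabla F_\alpha$ with $F_\alpha(x)=\E F(x+\alpha RU)$. Here $R$ is independent of $U$ and has the distribution of $\|\zeta\|$ weighted by $\|\zeta\|^2/d$. The vector $RU$ is centered and square integrable. Thus $\alpha\mapsto F_\alpha(x)$ is convex and minimal at $0$, and \eqref{eq:taylor} gives the bound.
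\end{proof}

We now prove a converse which uses only a two-parameter family of functions of one variable. For orthonormal vectors $u,v$, write
\[
 T=v^\T\zeta,\qquad S=u^\T\zeta,\qquad\text{so that}\quad \E T=\E S=\E TS=0,\quad \E T^2=1.
\]
With $t_\pm=\max\{\pm t,0\}$ and $a_+,a_->0$, put
\begin{equation}\label{eq:h}
 h(t)=a_+t_+^{1+\nu}+a_-t_-^{1+\nu},\qquad
 A(y)=\E[h(y+T)T],\qquad B(y)=\E[h(y+T)S].
\end{equation}
These are the mean forces across and along a valley with profile $h$. Since $h'$ is $\nu$-H\"older, $A-h'$ and $B$ are bounded and continuous. Also $A'(y)=\E[(h'(y+T)-h'(y))T]>0$. Hence $A$ is strictly increasing and has a unique zero $y_*$.

\begin{lemma}\label{lem:force}
Under Assumption~\ref{as:dir}, suppose that $\zeta$ is not rotation invariant. Then for every $\nu\in(0,1]$ one can choose $u,v,a_+,a_-$ so that $B(y_*)\neq0$.
\end{lemma}

\begin{proof}
The characteristic function of $\zeta$ is not constant on some sphere about the origin, so it has a nonzero tangential derivative. Thus there are orthonormal $u,v$ such that
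\begin{equation}\label{eq:eaton}
 \E[Se^{\ii\lambda T}]\neq0\quad\text{for some }\lambda>0.
\end{equation}
This step is Eaton's characterization of spherical distributions \cite{Eaton}.

Define $A_\pm,B_\pm$ as in \eqref{eq:h}, with $t_\pm^{1+\nu}$ in place of $h$. We have
\[
 \pm A_\pm(y)=\E\big[\pm\big((y+T)_\pm^{1+\nu}-y_\pm^{1+\nu}\big)T\big]\geqslant0,
\]
with a nonnegative integrand. Equality forces $(y+T)_\pm=y_\pm$ almost surely, and then $B_\pm(y)=0$. Let $J=A_+B_--A_-B_+$. If $J(y)\neq0$, then $a_+=-A_-(y)$ and $a_-=A_+(y)$ are therefore positive, and they give $A(y)=0$ and $B(y)=J(y)$. It remains to show that $J\equiv0$ is impossible.

First let $\nu<1$. On the closed upper half-plane, with arguments in $[0,\pi]$, define
\begin{align*}
 \mathcal{A}(z)&=\E[(z+T)^{1+\nu}T]=(1+\nu)\,\E\Big[T^2\int_0^1(z+tT)^\nu\ud t\Big],\\
 \mathcal{B}(z)&=\E[(z+T)^{1+\nu}S]=(1+\nu)\,\E\Big[TS\int_0^1\big((z+tT)^\nu-z^\nu\big)\ud t\Big].
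\end{align*}
Both functions are continuous, and holomorphic in the interior. The function $\mathcal{B}$ is bounded because $z^\nu$ is $\nu$-H\"older. Since $\operatorname{Re}(e^{-\ii\pi\nu/2}z^\nu)\geqslant\cos(\pi\nu/2)|z|^\nu$, the function $\mathcal{A}$ has no zero and $|\mathcal{A}(z)|\to\infty$ as $|z|\to\infty$. On the real axis, $\mathcal{A}=A_++e^{\ii\pi(1+\nu)}A_-$, and likewise for $\mathcal{B}$. Hence
\[
 \operatorname{Im}(\mathcal{B}/\mathcal{A})=-\sin(\pi\nu)\,J/|\mathcal{A}|^2\quad\text{on }\R .
\]
If $J\equiv0$, the maximum principle shows that $\operatorname{Im}(\mathcal{B}/\mathcal{A})\equiv0$. So $\mathcal{B}/\mathcal{A}$ is constant, and it vanishes at infinity; thus $\mathcal{B}\equiv0$. For $r>0$, the derivative $\mathcal{B}''(\ii r)$ is a nonzero constant times
\[
 \Gamma(1-\nu)\,\E[(r-\ii T)^{\nu-1}S]=\int_0^\infty\lambda^{-\nu}e^{-r\lambda}\,\E[Se^{\ii\lambda T}]\,\ud\lambda .
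\]
Uniqueness of the Laplace transform now contradicts \eqref{eq:eaton}.

Next let $\nu=1$. Then $A_++A_-=2y+\E T^3$ and $B_++B_-=\E T^2S$, so
\[
 J(y)=(\E T^2S)A_+(y)-(2y+\E T^3)B_+(y).
\]
At $y_0=-\E T^3/2$ we have $A_+(y_0)=-A_-(y_0)$. These numbers are not both zero, since $T$ is not constant. Hence $J\equiv0$ gives first $\E T^2S=0$ and then $B_+\equiv0$. Differentiating $B_+$ three times in the sense of distributions shows that the signed measure $\E[S;\,T\in\ud t]$ vanishes. This again contradicts \eqref{eq:eaton}.
\end{proof}

\subsection{Convergence for strongly convex objectives}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:F}--\ref{as:var}, both methods satisfy
\[
 \E\|x_k\|^2+\overline\Delta_k=
 \begin{cases}
 \mathcal{O}(M/k+k^{-2\nu})&\text{for every }\zeta,\\
 \mathcal{O}(M/k+k^{-1-\nu})&\text{for rotation-invariant }\zeta.
 \end{cases}
\]
For the momentum method the same bounds hold for $\Delta_k$. If $\nu=1$ and $M=0$, then $[\Delta_k]_2\leqslant CL^2/l$ in the first case and $[\Delta_k]_2\leqslant CL$ in the second.
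\end{theorem}

\begin{proof}
Distinguishing whether $t^2\leqslant\alpha_k^{1+\nu}$, we get
\begin{equation}\label{eq:young}
 t^{2\nu}\leqslant\alpha_k^{\nu+\nu^2}+\alpha_k^{\nu^2-1}t^2=o(\alpha_k^\nu)+o(k)\,t^2\qquad(t\geqslant0).
\end{equation}
Since $\|\nabla F(x)\|^2\leqslant L^2(\|x\|^{2\nu}+\|x\|^2)$, Lemma~\ref{lem:track} applies with $Q_k=M+o(\alpha_k^\nu)$ and $\theta_k=1$. In general take $\phi_k=F$. Then \eqref{eq:bias} gives
\[
 e_k\leqslant CL^2\alpha_k^{2\nu}/l+M/(lk)+o(\alpha_k^{1+\nu}).
\]
In the invariant case take $\phi_k=F_{\alpha_k}\geqslant F$ and $b_k=0$. By Lemma~\ref{lem:smooth}, the first term is then replaced by $CL\alpha_k^{1+\nu}$.
\end{proof}

\subsection{Lower bounds}

Multiplying $h$ by a positive constant, we arrange that $h'$ has H\"older constant $1$. Then
\begin{equation}\label{eq:valley}
 F(x)=\tfrac l2\|x\|^2+\eps\,h(v^\T x),\qquad \eps=L-l,
\end{equation}
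satisfies Assumption~\ref{as:F} and has minimizer $0$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:dir} hold. If $\nu=1$, let $L/l$ exceed a constant depending only on $\beta l$, $p$ and the distribution of $\zeta$. There is an objective of the form \eqref{eq:valley} on which both methods, run with exact values from any $x_1$, behave as follows.
\begin{enumerate}
\item[(i)] If $\zeta$ is not rotation invariant, then $\liminf_k\E\|x_k\|^2/\alpha_k^{2\nu}\geqslant c(L-l)^2/l^2$. For $\nu<1$, the ratio $u^\T x_k/\alpha_k^\nu$ converges in mean square to a nonzero constant.
\item[(ii)] If $\zeta$ is rotation invariant, then $\liminf_k\overline\Delta_k/\alpha_k^{1+\nu}\geqslant c(L-l)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), choose the parameters by Lemma~\ref{lem:force}. In case (ii), choose any $u,v$ and $a_+=2a_-$. Put $Y_k=v^\T x_k/\alpha_k$. Let $\iota=0$ if $\nu<1$, and $\iota=l/\eps$ if $\nu=1$. By the homogeneity of $h$,
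\begin{equation}\label{eq:field}
 \E_kg_k=lx_k+\tfrac12l\alpha_k\E[\|\zeta\|^2\zeta]+\eps\alpha_k^\nu\,\E[h(y+T)\zeta]\big|_{y=Y_k}.
\end{equation}

\emph{Motion across the valley.} Let $\tilde y_k=v^\T x_k-y_*\alpha_k$. By linearity and Lemma~\ref{lem:target} with $s=1$, this sequence satisfies \eqref{eq:method} with inputs $v^\T g_k-y_*\hat g_k$. By \eqref{eq:field}, their conditional mean is $\phi_k'(\tilde y_k)+b_k$, where $|b_k|\leqslant Cl\alpha_k$ for large $k$ and
\[
 \phi_k(t)=\tfrac l2t^2+\eps\alpha_k^{1+\nu}\Psi(t/\alpha_k),\qquad
 \Psi(t)=\int_0^tA(y_*+t')\,\ud t'.
\]
The function $\Psi$ is convex, nonnegative, and bounded away from zero outside every neighborhood of $0$. The conditions on $\phi_k$ in Lemma~\ref{lem:track} hold with $\theta_k=\alpha_k/\alpha_{k-1}$.

Theorem~\ref{thm:upper} gives $\E\|x_k\|^2=\mathcal{O}(\alpha_k^{2\nu})$, and $\|\nabla F(x)\|\leqslant l\|x\|+\eps|v^\T x|^\nu$. So \eqref{eq:young} yields
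$\E\|g_k\|^2\leqslant o(\alpha_k^\nu)+o(k)\E\tilde y_k^2$. Hence $e_k\leqslant Cl\alpha_k^2+o(\alpha_k^{1+\nu})$. Lemma~\ref{lem:track} with $s=1+\nu$ gives $\E\tilde y_k^2=\mathcal{O}(\alpha_k^{1+\nu})$ and
\begin{equation}\label{eq:local}
 [\E\Psi(Y_k-y_*)]_0\leqslant C\iota,\qquad \E\|g_k\|^2=o(\alpha_k^\nu).
\end{equation}

\emph{Motion along the valley.} In case (i), put $\Lambda=-\eps B(y_*)/(l-c_\nu)\neq0$ and $\tilde x_k=u^\T x_k-\Lambda\alpha_k^\nu$. By Lemma~\ref{lem:target} with $s=\nu$ and \eqref{eq:field}, this sequence satisfies \eqref{eq:method} with inputs of conditional mean $l\tilde x_k+b_k$, where
\[
 b_k=\eps\alpha_k^\nu\big(B(Y_k)-B(y_*)\big)+\tfrac12l\alpha_k\E[\|\zeta\|^2S]+o(\alpha_k^\nu).
\]
Since $B$ is bounded and continuous, for every $\delta>0$ there is $C_\delta$ with
\[
 (B(y_*+t)-B(y_*))^2\leqslant\delta+C_\delta\Psi(t)\quad\text{for all }t.
\]
Apply Lemma~\ref{lem:track} with $\phi_k(t)=lt^2/2$, $Q_k=o(\alpha_k^\nu)$ and $s=2\nu$. Using \eqref{eq:local} and $|\Lambda|\geqslant\eps|B(y_*)|/l$, we find
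\[
 \limsup_{k\to\infty}\E\Big(\frac{u^\T x_k}{\Lambda\alpha_k^\nu}-1\Big)^2\leqslant C(\delta+C_\delta\iota+\iota^2).
\]
For $\nu<1$, let $\delta\to0$. For $\nu=1$, take first $\delta$ and then $\iota$ so small that the right-hand side is at most $1/4$. This proves (i).

In case (ii), $T$ is symmetric, so $A(0)=(a_+-a_-)\E T_+^{2+\nu}\neq0$. Thus $y_*\neq0$, and $h(y)\geqslant\frac12h(y_*)-C\Psi(y-y_*)$ for all $y$, with $h(y_*)>0$. Since $\Delta_k\geqslant\eps\alpha_k^{1+\nu}\E h(Y_k)$, the claim follows from \eqref{eq:local} when $\iota$ is small.
\end{proof}

Combining the two theorems with $\Delta_k\geqslant\frac l2\E\|x_k\|^2$ gives the following.

\begin{corollary}\label{cor:half}
Let Assumption~\ref{as:dir} hold, and consider either method.
\begin{enumerate}
\item[(i)] The bound $\E\|x_k\|^2=\mathcal{O}(1/k)$ holds for all problems satisfying Assumptions~\ref{as:F} and~\ref{as:var} if and only if $\nu\geqslant1/2$ or $\zeta$ is rotation invariant. The same is true of $\overline\Delta_k=\mathcal{O}(1/k)$.
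\item[(ii)] Let $\nu=1$, let the values be exact, and let $L/l$ be large, with $\beta l$, $p$ and the distribution of $\zeta$ fixed. The supremum of $[\Delta_k]_2$ over the objectives has order $L$ if $\zeta$ is rotation invariant, and order $L^2/l$ otherwise.
\end{enumerate}
\end{corollary}

\section{Gradient-free descent under Gaussian noise}
\label{s4}

In Theorem~\ref{thm:lower}, the iterates stay at distance of order $\alpha_k$ from the bottom of the valley. Nondegenerate noise prevents this. Throughout this section we consider the plain method under Assumptions~\ref{as:F} and~\ref{as:dir} and the following one.

\begin{assumption}[Gaussian noise]\label{as:gauss}
The vector $\zeta$ is bounded, and $f(x,\xi)=F(x)+\xi^\T x$, where $\xi\sim N(0,\Sigma)$ and $\Sigma$ is positive definite.
\end{assumption}

In this model,
\begin{equation}\label{eq:gnoise}
 g_k=(\xi_k^\T\zeta_k+D_k)\zeta_k,\qquad |D_k|\leqslant C\big(\|\nabla F(x_k)\|+k^{-\nu}\big),
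\end{equation}
so Assumption~\ref{as:var} holds. From now on, constants may depend on all fixed data unless stated otherwise. Theorem~\ref{thm:upper} settles $\nu\geqslant1/2$, so we assume $0<\nu<1/2$ and put
\[
 \vartheta=\frac{\nu}{1+\nu}<\min\Big\{\nu,\frac13\Big\},\qquad |X|_q=(\E\|X\|^q)^{1/q}.
\]
Let $m=2$ if some third moment of $\zeta$ is nonzero, and $m=3$ otherwise.

\subsection{Average behavior of iterations}

Let $\Pi_t$ be the gradient flow of $F$. We use the following estimate of Brezis \cite[Th\'eor\`eme 3.2]{Brezis}, valid for every differentiable convex $F$:
\begin{equation}\label{eq:brezis}
 \|\nabla F(\Pi_tx)\|\leqslant\|\nabla F(z)\|+\|x-z\|/t\qquad\text{for all }x,z\text{ and }t>0.
\end{equation}

\begin{lemma}\label{lem:moments}
For every $q<\infty$, we have $|x_k|_q=\mathcal{O}(k^{-\nu})$ and $|\nabla F(x_k)|_q=\mathcal{O}(k^{-\vartheta})$.
\end{lemma}

\begin{proof}
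Let $q\geqslant2$ be an integer. By \eqref{eq:gnoise}, $\E_k\|g_k\|^r\leqslant C_r(1+\|x_k\|)^r$ for each $r$. By \eqref{eq:bias}, $x^\T G_\alpha(x)\geqslant l\|x\|^2-C\alpha^\nu\|x\|$. Taylor's formula and Young's inequality give, for large $k$,
\begin{align*}
 \E_k\|x_{k+1}\|^{2q}
 &\leqslant(1-2ql\alpha_k+C\alpha_k^2)\|x_k\|^{2q}
 +C\big(\alpha_k^{1+\nu}\|x_k\|^{2q-1}+\alpha_k^2\|x_k\|^{2q-2}+\alpha_k^{2q}\big)\\
 &\leqslant(1-ql\alpha_k)\|x_k\|^{2q}+C\alpha_k^{1+2q\nu}.
\end{align*}
Since $\beta l>2\nu$, induction gives the first bound.

Next let $k/2\leqslant i<i+n\leqslant k$ and $t=\alpha_i+\dots+\alpha_{i+n-1}$. We claim that
\begin{equation}\label{eq:shadow}
 |x_{i+n}-\Pi_tx_i|_{2q}\leqslant C\big(\sqrt n+nk^{-\nu}\big)/k .
\end{equation}
Put $z_i=x_i$, $z_{j+1}=\Pi_{\alpha_j}z_j$ and $\rho_j=x_j-z_j$. The flow does not increase the norm, so
\[
 \|z_{j+1}-z_j+\alpha_j\nabla F(z_j)\|\leqslant Ck^{-1-\nu}(1+\|x_i\|).
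\]
The monotonicity of $\nabla F$ and \eqref{eq:bias} then give
\[
 \|\rho_{j+1}\|^2\leqslant\|\rho_j\|^2+Ck^{-1-\nu}(1+\|x_i\|)\|\rho_j\|
 -2\alpha_j\rho_j^\T(g_j-\E_jg_j)+\|\rho_{j+1}-\rho_j\|^2 .
\]
Sum over $j$ and take $L^q$ norms. We use H\"older's inequality, the bound $|\rho_{j+1}-\rho_j|_{2q}\leqslant C/k$, and Burkholder's inequality $|\sum_jX_j|_q^2\leqslant C_q\sum_j|X_j|_q^2$ for martingale differences. For $R=\max_{i\leqslant j\leqslant i+n}|\rho_j|_{2q}$ this yields
\[
 R^2\leqslant C\big(nk^{-1-\nu}+\sqrt n/k\big)R+Cn/k^2,
\]
which proves \eqref{eq:shadow}.

Let $n_0$ be the power of two in $(k/4,k/2]$, let $n_r=2^{-r}n_0$, and let $J$ be the last index with $n_J\geqslant k^{2\vartheta}$. Put $i_r=k-n_r$ for $r\leqslant J$, and $i_{J+1}=k$. The time $t_r=\sum_{i_r\leqslant j<i_{r+1}}\alpha_j$ has order $n_r/k$. Set $z^0=0$ and $z^{r+1}=\Pi_{t_r}x_{i_r}$. Apply \eqref{eq:brezis} repeatedly, using the first bound for $r=0$ and \eqref{eq:shadow} for $r\geqslant1$:
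\[
 |\nabla F(z^{J+1})|_q\leqslant\sum_{r=0}^J\frac{|x_{i_r}-z^r|_q}{t_r}
 \leqslant C\sum_{r=0}^J\big(n_r^{-1/2}+k^{-\nu}\big)=\mathcal{O}(k^{-\vartheta}).
\]
Finally, \eqref{eq:shadow} gives $|x_k-z^{J+1}|_q=\mathcal{O}(k^{\vartheta-1})$. Since $(1-\vartheta)\nu=\vartheta$, Assumption~\ref{as:F} completes the proof.
\end{proof}

\subsection{Expectation analysis}

By Lemma~\ref{lem:moments}, the iterates behave for almost $k^{2\vartheta}$ steps like a random walk with a small perturbation. The next lemma shows that such a walk averages out the finite differences of any convex function. The comparison with an unperturbed walk follows Lindeberg's telescoping argument, and the effect resembles the regularization by noise of Euler schemes \cite{DG}.

For a signed or vector measure $\mu$, write $(\mu\Phi)(y)=\int\Phi(y+z)\mu(\ud z)$.

\begin{lemma}\label{lem:walk}
Let $\mu$ be a compactly supported finite measure, signed or vector valued, that annihilates the polynomials of degree less than $m$, where $m\in\{2,3\}$. There are $c_0\in(0,1]$ and $C$, depending only on $\mu$, $\Sigma$ and the distribution of $\zeta$, with the following property. Let $n\geqslant2$, let $Y_0$ be deterministic, and let
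\[
 Y_{j+1}=Y_j+W_j+r_j,\qquad\|r_j\|\leqslant c_0/\sqrt n\qquad(0\leqslant j<n),
\]
where $W_j$ is independent of $Y_j$ and distributed as $-(\xi^\T\zeta)\zeta$. Then every convex $1$-Lipschitz function $\Phi$ satisfies
\[
 \|\E(\mu\Phi)(Y_n)\|\leqslant Cn^{-(m-1)/2}\log n .
\]
\end{lemma}

\begin{proof}
Let $P^j$ be the distribution of a sum of $j$ independent copies of $W_0$. Consider a measure $\mu'$ of total variation at most $C$, supported in the ball $B(0,Cs)$ with $s\geqslant1$, which annihilates the polynomials of degree less than $m'\in\{2,3\}$. We first show that
\begin{equation}\label{eq:N}
 N_j:=\int(1+\|z\|)\,|P^j*\mu'|(\ud z)\leqslant Cs^{m'}(1+j)^{-(m'-1)/2}.
\end{equation}
For $j\leqslant s^2$, the trivial bound $N_j\leqslant Cs$ suffices. For $j>s^2$, condition on the directions. The sum is then a centered Gaussian vector with covariance $\sum_{i\leqslant j}(\zeta_i^\T\Sigma\zeta_i)\zeta_i\zeta_i^\T$. The summands are bounded and have a positive definite mean. So this covariance is at most $CjI$, and by Hoeffding's inequality it is at least $cjI$ outside an event of probability $Ce^{-cj}$. That event contributes at most $C\sqrt j\,e^{-cj}$ to $N_j$. Outside it, the Gaussian density $\gamma$ satisfies
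\[
 \int(1+\|x\|)\,\|\nabla^{m'}\gamma(x-z)\|\,\ud x\leqslant Cj^{-(m'-1)/2}\qquad(\|z\|\leqslant Cs).
\]
Subtracting from $\gamma(x-z)$ its Taylor polynomial in $z$ of degree $m'-1$ gives \eqref{eq:N}.

Let $\Omega_s(y)$ be the diameter of the set of all subgradients of $\Phi$ on $B(y,s)$, and put
\[
 H=\max_{1\leqslant i\leqslant n}\ \sup_{s\geqslant1}\ \frac{\sqrt i}{s}\,\E\Omega_s(Y_i)\leqslant2\sqrt n .
\]
Let $U_j=(P^j*\mu')\Phi$. Since $P^j*\mu'$ has total mass zero, we have $\|U_j\|\leqslant N_j$ and
\[
 \|U_j(y)-U_j(y-r)\|\leqslant\|r\|\int\Omega_{1+\|z\|}(y)\,|P^j*\mu'|(\ud z)\qquad(\|r\|\leqslant1).
\]
Independence gives $\E U_{j+1}(Y_{i-j-1})=\E U_j(Y_{i-j}-r_{i-j-1})$. Telescoping in $j$, we obtain
\begin{equation}\label{eq:duhamel}
 \|\E(\mu'\Phi)(Y_i)\|\leqslant N_i+\frac{c_0H}{\sqrt n}\sum_{j=0}^{i-1}\frac{N_j}{\sqrt{i-j}}\qquad(1\leqslant i\leqslant n).
\end{equation}

Convexity allows us to bound $H$ by this same inequality. Let $\mu^s$ be the uniform probability on $B(0,4s)$ minus the unit mass at $0$. Subtract from $\Phi(y+\cdot)$ a supporting affine function at $0$. The result is a nonnegative convex function whose average over $B(0,4s)$ is $(\mu^s\Phi)(y)$. By Jensen's inequality it is at most $2^d(\mu^s\Phi)(y)$ on $B(0,2s)$. Its subgradients on $B(0,s)$ are bounded by this quantity divided by $s$. Hence
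\[
 \Omega_s(y)\leqslant2^{d+1}(\mu^s\Phi)(y)/s .
\]
Use \eqref{eq:N} and \eqref{eq:duhamel} with $\mu'=\mu^s$ and $m'=2$. Since $\sum_{j<i}(1+j)^{-1/2}(i-j)^{-1/2}\leqslant C$, we get
\[
 \E\Omega_s(Y_i)\leqslant Cs\big(i^{-1/2}+c_0Hn^{-1/2}\big),\qquad\text{so}\quad H\leqslant C+Cc_0H .
\]
For small $c_0$ this gives $H\leqslant C$. Now use \eqref{eq:duhamel} with $\mu'=\mu$, $s=1$ and $i=n$. The sum is at most $C$ if $m=2$, and at most $Cn^{-1/2}\log n$ if $m=3$.
\end{proof}

\subsection{Convergence for strongly convex objectives}

\begin{theorem}\label{thm:noiseupper}
Under Assumptions~\ref{as:F}, \ref{as:dir} and~\ref{as:gauss}, with $0<\nu<1/2$, the plain method satisfies
\[
 \E\|x_k\|^2+\overline\Delta_k=\mathcal{O}\big(k^{-1}+k^{-\frac{2m\nu}{1+\nu}+\delta}\big)
 \qquad\text{for every }\delta>0.
\]
\end{theorem}

\begin{proof}
Let $\zeta^\circ$ be uniform on the sphere of radius $\sqrt d$, and let $F^\circ_\alpha$ be the corresponding function from Lemma~\ref{lem:smooth}. Then $\E_kg_k=\nabla F^\circ_{\alpha_k}(x_k)+b_k$, where
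\[
 b_k=\alpha_k^{-1}\int F(x_k+\alpha_kz)\,\mu(\ud z),\qquad
 \mu(\ud z)=z\,\big(\mathbb{P}(\zeta\in\ud z)-\mathbb{P}(\zeta^\circ\in\ud z)\big).
\]
The measure $\mu$ annihilates the polynomials of degree less than $m$. By \eqref{eq:bias}, $\|b_k\|\leqslant Ck^{-\nu}$.

Fix $\delta'\in(0,\vartheta)$, let $k$ be large, and put
\[
 \Gamma=k^{-\vartheta+\delta'},\quad n=\lfloor c_0^2/\Gamma^2\rfloor,\quad i=k-n,\quad
 Y_j=\frac{x_{i+j}}{\alpha_k},\quad\Phi(y)=\frac{F(\alpha_ky)}{\alpha_k\Gamma}.
\]
Then $b_k=\Gamma(\mu\Phi)(Y_n)$. By \eqref{eq:gnoise}, $Y_{j+1}=Y_j+W_j+r_j$, where $W_j=-(\xi_{i+j}^\T\zeta_{i+j})\zeta_{i+j}$ and
\[
 \|r_j\|\leqslant C\big((n/k)\|\xi_{i+j}\|+\|\nabla F(x_{i+j})\|+k^{-\nu}\big).
\]
Since $n/k\leqslant k^{2\vartheta-1}\leqslant k^{-\vartheta}$, Lemma~\ref{lem:moments} gives $|r_j|_q=\mathcal{O}(k^{-\vartheta})$ for every $q$. In particular,
\[
 |x_k-x_i|_2\leqslant C(\sqrt n+nk^{-\vartheta})/k=\mathcal{O}(k^{\vartheta-1}).
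\]
By Markov's inequality with large $q$, the following holds outside an event of probability $\mathcal{O}(k^{-2})$: all $\|r_j\|\leqslant\Gamma$, and $\|\nabla F\|\leqslant\Gamma$ on $x_k+\alpha_k\operatorname{supp}\mu$.

Define $\tilde Y_j$ from $\tilde Y_0=Y_0$ by replacing each $r_j$ with $r_j\mathbf{1}\{\|r_j\|\leqslant\Gamma\}$. Let $\tilde\Phi(y)=\inf_z\{\Phi(z)+\|y-z\|\}$. This function is convex and $1$-Lipschitz, and it equals $\Phi$ wherever $\|\nabla\Phi\|\leqslant1$. The uniformly bounded vectors $b_k$ and $\Gamma(\mu\tilde\Phi)(\tilde Y_n)$ therefore agree outside the exceptional event. Applying Lemma~\ref{lem:walk} conditionally on the draws before step $i$, we get
\[
 |\E_ib_k|_2\leqslant C\Gamma^m\log k+C/k .
\]
Because $x_i$ is determined before step $i$,
\[
 \E b_k^\T x_k=\E[(\E_ib_k)^\T x_k]+\E[(b_k-\E_ib_k)^\T(x_k-x_i)].
\]
The last term is $\mathcal{O}(k^{-\nu+\vartheta-1})=\mathcal{O}(1/k)$. Hence
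\[
 |\E b_k^\T x_k|\leqslant\tfrac l8\E\|x_k\|^2+C\big(\Gamma^{2m}\log^2k+1/k\big).
\]
Apply the last assertion of Lemma~\ref{lem:track} with $\phi_k=F^\circ_{\alpha_k}$, $\theta_k=1$ and $Q_k=\mathcal{O}(1)$, and take $\delta'$ small.
\end{proof}

\subsection{Lower bounds}

We now use a valley that is smooth at the scale over which the noise spreads the iterates. The mean force is computed through a Poisson equation, as is usual in stochastic approximation \cite{BMP}. We choose the profile
\[
 \chi(z)=\log\frac{e^{2z}+2e^{-z}}3
\]
because it makes this equation explicitly solvable.

\begin{lemma}\label{lem:poisson}
The function $\chi$ is convex, $\chi(0)=\chi'(0)=0$, and its derivatives of every positive order are bounded. For $m\in\{2,3\}$ and $\lambda>0$ there is a polynomial $\psi_\lambda$ in $\chi'$ of degree at most two, with coefficients smooth in $\lambda$, such that
\[
 \psi_\lambda'-\lambda\chi'\psi_\lambda=\chi^{(m)}-\Theta_m(\lambda),\qquad
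 \Theta_2(\lambda)=\frac{2\lambda}{1+\lambda},\quad
 \Theta_3(\lambda)=\frac{2\lambda^2}{(1+\lambda)(2+\lambda)} .
\]
\end{lemma}

\begin{proof}
The function $X=\chi'$ takes values in $(-1,2)$, and
\[
 \chi''=2+X-X^2>0,\qquad\chi'''=2-3X-3X^2+2X^3 .
\]
All further derivatives are also polynomials in $X$. The operator $\psi\mapsto\psi'-\lambda X\psi$ maps $1$, $X$ and $X^2$ to
\[
 -\lambda X,\qquad 2+X-(1+\lambda)X^2,\qquad 4X+2X^2-(2+\lambda)X^3 .
\]
Modulo these three functions, $X\equiv0$, $X^2\equiv\frac2{1+\lambda}$ and $X^3\equiv\frac4{(1+\lambda)(2+\lambda)}$. Substitution into $\chi''$ and $\chi'''$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:noiselower}
Let $\zeta$ be bounded and satisfy Assumption~\ref{as:dir}, and let $0<\nu<1/2$. If $m=3$, suppose that $v\mapsto\E(v^\T\zeta)^4$ is not constant on the unit sphere. Then there is an $F$ satisfying Assumption~\ref{as:F} for which, under Assumption~\ref{as:gauss}, the plain method has
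\[
 \limsup_{k\to\infty}\,k^{\frac{2m\nu}{1+\nu}}\,\|\E x_k\|^2>0\qquad\text{for every }x_1 .
\]
\end{theorem}

\begin{proof}
The function $v\mapsto\E(v^\T\zeta)^{m+1}$ is not constant on the sphere; for $m=2$ this is because it is odd and nonzero. So it has a nonzero tangential derivative, and there are orthonormal $u,v$ with $\E T^mS\neq0$. Note that $\E T^jS=0$ for $0\leqslant j<m$.

Choose positive integers with $K_{i+1}\geqslant e^{K_i}$, and put $w_i=K_i^{-1/(1+\nu)}$ and
\[
 F(x)=\tfrac l2\|x\|^2+\eps\sum_{i\geqslant1}w_i^{1+\nu}\chi(v^\T x/w_i).
\]
The $w_i$ decrease at least geometrically, so $\sum_iw_i^\nu\min\{1,t/w_i\}\leqslant Ct^\nu$. Thus Assumption~\ref{as:F} holds for a small fixed $\eps>0$, and the minimizer is $0$.

Fix a large $i$, and for $K=K_i\leqslant k\leqslant2K$ write
\[
 w=w_i,\qquad\Gamma=w^\nu=K^{-\vartheta},\qquad\beta_k=K\alpha_k\in[\beta/3,\beta],\qquad Z_k=v^\T x_k/w .
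\]
Then $w\Gamma=1/K$ and $\alpha_k/w=\beta_k\Gamma$. All estimates below are uniform in this range of $k$ as $i\to\infty$.

Let $F_-$ consist of the quadratic term and the summands with index less than $i$. Its Hessian is $\mathcal{O}(\log K)$ and $\nabla F_-(0)=0$. The summands with index greater than $i$ have total gradient $\mathcal{O}(1/K)$. Therefore
\[
 \E_kg_k=\nabla F_-(x_k)+\frac{\eps}{\beta_k}\,\E[\chi(z+\beta_k\Gamma T)\zeta]\big|_{z=Z_k}+\mathcal{O}\Big(\frac{\log K}K\Big).
\]
Since $m\vartheta<1$, the last term is $o(\Gamma^m)$. Taylor expansion of $\chi$ gives
\begin{align}
 \E_kv^\T g_k&=\eps\Gamma\chi'(Z_k)+\mathcal{O}(\|x_k\|\log K)+o(\Gamma),\label{eq:across}\\
 \E_ku^\T g_k&=l\,u^\T x_k+\frac{\eps\,\E T^mS}{m!}\,\beta_k^{m-1}\Gamma^m\chi^{(m)}(Z_k)+o(\Gamma^m).\label{eq:along}
\end{align}

Put $\tau=\E[(\zeta^\T\Sigma\zeta)T^2]>0$ and $\lambda_k=2\eps/(\tau\beta_k)$. By \eqref{eq:gnoise} and Lemma~\ref{lem:moments},
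\[
 \E\|x_k\|\log K=o(\Gamma),\qquad
 \E\big|\E_k(v^\T g_k)^2-\tau\big|=o(1),\qquad\E\|g_k\|^3=\mathcal{O}(1).
\]
Define $\varphi_k(z)=(2\beta_k^{m-2}/\tau)\int_0^z\psi_{\lambda_k}$. Its first three derivatives are uniformly bounded. Since $Z_{k+1}=Z_k-\beta_k\Gamma v^\T g_k$, Taylor's formula, \eqref{eq:across} and Lemma~\ref{lem:poisson} give
\begin{align*}
 \E[\varphi_k(Z_{k+1})-\varphi_k(Z_k)]
 &=\tfrac12\tau\beta_k^2\Gamma^2\,\E(\varphi_k''-\lambda_k\chi'\varphi_k')(Z_k)+o(\Gamma^2)\\
 &=\Gamma^2\beta_k^m\big(\E\chi^{(m)}(Z_k)-\Theta_m(\lambda_k)\big)+o(\Gamma^2).
\end{align*}
Sum over $K\leqslant k<2K$. We have $|\varphi_k(z)|\leqslant C|z|$ and $|\varphi_{k+1}(z)-\varphi_k(z)|\leqslant C|z|/K$. So the sum of the left-hand sides is
\[
 \mathcal{O}\big(\max_k\E|Z_k|\big)=\mathcal{O}(K^{-\nu}/w)=\mathcal{O}(K^{1-\nu}\Gamma)=o(K\Gamma^2).
\]
The $\lambda_k$ lie in a fixed compact subset of $(0,\infty)$, where $\Theta_m$ is positive. Hence, for large $i$,
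\[
 \frac1K\sum_{k=K}^{2K-1}\beta_k^m\,\E\chi^{(m)}(Z_k)\geqslant c .
\]
Now multiply \eqref{eq:along} by $\alpha_k=\beta_k/K$, take expectations and sum. We obtain
\[
 \Big|\E u^\T x_{2K}-\E u^\T x_K+l\sum_{k=K}^{2K-1}\alpha_k\E u^\T x_k\Big|\geqslant c\,\Gamma^m .
\]
Since $\sum_{K\leqslant k<2K}\alpha_k\leqslant\beta$, some $k\in[K,2K]$ has $|\E u^\T x_k|\geqslant cK^{-m\vartheta}$. This holds for every large $i$, which proves the theorem.
\end{proof}

The exponent $2m\nu/(1+\nu)$ equals $1$ at $\nu=1/(2m-1)$. Theorems~\ref{thm:upper}, \ref{thm:noiseupper} and~\ref{thm:noiselower} therefore give the final result.

\begin{corollary}\label{cor:noise}
Consider the plain method under Assumptions~\ref{as:dir} and~\ref{as:gauss}. Let $\nu_*=1/3$ if $\zeta$ has a nonzero third moment. Let $\nu_*=1/5$ if all its third moments vanish and $\E(v^\T\zeta)^4$ is not constant on the unit sphere. In either case, the bound $\E\|x_k\|^2=\mathcal{O}(1/k)$ holds for every $F$ satisfying Assumption~\ref{as:F} when $\nu>\nu_*$, and fails for some such $F$ when $\nu<\nu_*$.
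\end{corollary}

For independent, identically distributed symmetric coordinates and a unit vector $v$,
\[
 \E(v^\T\zeta)^4=3+\big(\E(\zeta^{(1)})^4-3\big)\sum_iv_i^4 .
\]
The fourth moment of a coordinate is $9/5$ for the cube $[-\sqrt3,\sqrt3]^d$ and $1$ for random signs. So both distributions have $\nu_*=1/5$.

\section{Conclusions}
\label{s5}

Under the assumptions of Section~\ref{s2}, the Lipschitz gradient required in \cite{LX} can be weakened to a $1/2$-H\"older gradient without losing the rate $\mathcal{O}(1/k)$ for the mean squared error and the averaged objective gap. It can be weakened further exactly when the directions are rotation invariant, and momentum with $p\geqslant4$ does not change this. For the plain method with bounded directions, Gaussian noise lowers the threshold to $1/3$ for skewed directions and to $1/5$ for directions such as the cube and random signs.

We have not decided whether the rate $\mathcal{O}(1/k)$ holds at the two thresholds of Corollary~\ref{cor:noise}. For bounded directions that are not rotation invariant but whose moments up to order four are, we know only that the threshold under Gaussian noise is at most $1/5$. Momentum with $p<4$, and the thresholds for momentum under Gaussian noise, also remain open.

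\begin{thebibliography}{99}

\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, Berlin, 1990.

\bibitem{Brezis} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{DG} K.~Dareiotis and M.~Gerencs\'er, \emph{On the regularisation of the noise for the Euler--Maruyama scheme with irregular drift}, Electron. J. Probab., 25 (2020).

\bibitem{DJWW} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono, \emph{Optimal rates for zero-order convex optimization: The power of two function evaluations}, IEEE Trans. Inform. Theory, 61 (2015), pp.~2788--2806.

\bibitem{Eaton} M.~L. Eaton, \emph{A characterization of spherical distributions}, J. Multivariate Anal., 20 (1986), pp.~272--276.

\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, \emph{Online convex optimization in the bandit setting: Gradient descent without a gradient}, in Proc. 16th ACM-SIAM Symposium on Discrete Algorithms, 2005, pp.~385--394.

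\bibitem{GPS} S.~Gadat, F.~Panloup, and S.~Saadane, \emph{Stochastic heavy ball}, Electron. J. Stat., 12 (2018), pp.~461--529.

\bibitem{GFJ} E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, in Proc. European Control Conference, 2015; arXiv:1412.7457.

\bibitem{HFM} Y.~He, M.~C. Fu, and S.~I. Marcus, \emph{Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization}, IEEE Trans. Automat. Control, 48 (2003), pp.~1459--1463.

\bibitem{LX} X.~Luo and X.~Xu, \emph{Stochastic gradient-free descents}, arXiv preprint, December 2019.

\bibitem{MH} S.~Ma and H.~Huang, \emph{Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations}, arXiv:2510.19975, 2025.

\bibitem{NS} Y.~Nesterov and V.~Spokoiny, \emph{Random gradient-free minimization of convex functions}, Found. Comput. Math., 17 (2017), pp.~527--566.

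\bibitem{PCGB} B.~Prokhorov, S.~Chebykin, A.~Gasnikov, and A.~Beznosikov, \emph{Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity}, arXiv:2601.01160, 2026.

\bibitem{Shamir} O.~Shamir, \emph{An optimal algorithm for bandit and zero-order convex optimization with two-point feedback}, J. Mach. Learn. Res., 18 (2017), pp.~1--11.

\bibitem{SDG} I.~Shibaev, P.~Dvurechensky, and A.~Gasnikov, \emph{Zeroth-order methods for noisy H\"older-gradient functions}, Optim. Lett., 16 (2022), pp.~2123--2143.

\bibitem{Spall} J.~C. Spall, \emph{Multivariate stochastic approximation using a simultaneous perturbation gradient approximation}, IEEE Trans. Automat. Control, 37 (1992), pp.~332--341.

\bibitem{Warga} J.~Warga, \emph{Minimizing certain convex functions}, J. Soc. Indust. Appl. Math., 11 (1963), pp.~588--593.

\end{thebibliography}
\end{document}
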